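# Optimal Identity Tests for High Dimensional Data with Gaussian-Divisible Components and Large $p/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of $\Sigma_p=I_p$ based on $X_i=\Gamma Y_i+\mu$, where $\mu$ and the square matrix $\Gamma$ are unknown and the entries of the $Y_i$ are i.i.d. with law $F$. We assume that $F$ is the convolution of a sub-Gaussian law with a nondegenerate normal law, and that $p/n\to y<\infty$, where $y$ exceeds a constant depending on $F$. For each such $F$, the Ledoit–Wolf test attains the exact asymptotic minimax power in Frobenius norm among all tests, including those that know $F$. For finitely many spikes with condition number at most $c_F\sqrt y$, we find the power envelope. It depends on $F$ only through the kurtosis. If $F$ also has zero skewness and nonnegative excess kurtosis, the Baik–Ben Arous–Péché threshold is the exact detection threshold. We also prove, in the same regime, that the Gram matrices generated by two such laws are mutually contiguous if and only if the laws have the same squared skewness and the same kurtosis.

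## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations in $\mathbb R^p$ with covariance matrix $\Sigma_p$, and consider
$$H_0:\Sigma_p=I_p\quad\text{vs.}\quad H_1:\Sigma_p\ne I_p$$
when $p/n\to y\in(0,\infty)$. The standard procedures are the corrected likelihood ratio test of Bai et al. (2009), the LW test of Ledoit and Wolf (2002), and the test of Chen, Zhang and Zhong (2010). Wang, Yang, Miao and Cao (2013) extended the first two to unknown means and non-Gaussian components. In their null limits the component law appears only through its fourth moment. They compared powers by simulation and left the theory of these comparisons open.

Optimality is well understood for Gaussian data. Cai and Ma (2013) found the minimax rate in Frobenius norm. Onatski, Moreira and Hallin (2013, 2014) found the power envelope against spikes below the BBP threshold $\sqrt y$ of Baik, Ben Arous and Péché (2005). Hansen, Ploberger and Tong (2026) proved that the corrected Frobenius test attains the weighted power envelope against dense alternatives. They calibrate it for non-Gaussian data, but their optimality theorem is Gaussian.

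A Gaussian lower bound says nothing about a fixed non-Gaussian law, and there is reason to expect that better tests exist. Entrywise transformations detect spikes below the BBP threshold in non-Gaussian Wigner matrices (Perry et al., 2018) and in non-Gaussian covariance models (Jung, Chung and Lee, 2021, 2023). These methods use the coordinates in which the noise is independent. In the model of Bai and Saranadasa (1996) those coordinates are unknown, although a test could try to learn them.

We prove that no test gains anything in this way when the components have a Gaussian part and sub-Gaussian tails, and $y$ is large enough. The lower bounds hold for each law separately and have exact constants. They show that the LW test is minimax, give the power envelope for a range of spikes and, for laws with zero skewness and nonnegative excess kurtosis, give the detection threshold. To our knowledge, no exact lower bounds were available for a fixed non-Gaussian law in this model.

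The proofs compare $n\times n$ Gram matrices in total variation. The closest result we know is that of Bubeck and Ganguly (2018), who approximate such matrices by Wigner matrices for log-concave entries when $p\gg n^3$ up to logarithms. Here $p$ is a constant multiple of $n$. The use of Gaussian-divisible entries in universality goes back to Johansson (2001), and replacement by moment matching to Lindeberg and, for random matrices, Tao and Vu (2011). We also borrow cycle expansions from Banerjee and Ma (2022) and the conditioned second moment from Perry et al. (2018). A related universal phase has been predicted for matrix denoising by Barbier et al. (2025).

Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Results

We assume
$$X_i=\Gamma Y_i+\mu,\qquad \Sigma_p=\Gamma\Gamma',\tag{1}$$
where $\mu\in\mathbb R^p$ and $\Gamma\in\mathbb R^{p\times p}$ are unknown. The entries of the $p\times n$ matrix $\mathcal Y=(Y_1,\dots,Y_n)$ are i.i.d. with a fixed law $F$, and
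$$EY_{11}=0,\qquad EY_{11}^2=1,\qquad EY_{11}^3=\kappa,\qquad EY_{11}^4=3+\Delta.$$
Under $H_0$, $\Gamma$ is orthogonal. Model (1) is closed under linear maps, so a hypothesis $\Sigma_p=\Sigma_0$ reduces to $H_0$.

Call a random vector $a$ *$K$-sub-Gaussian* if $Ee^{u'a}\le e^{K|u|^2/2}$ for all $u$. For $0<\sigma<1$ and $K\ge1$, let $\mathcal F(\sigma,K)$ be the set of standardized laws of variables $a+\sigma z$, where $a$ is $K$-sub-Gaussian and $z\sim N(0,1)$ is independent of $a$. Put
$$y_0=2+C_0K^2/\sigma^4,$$
where $C_0$ is a sufficiently large absolute constant.

A test is any measurable function of the data with values in $[0,1]$, and it may depend on $F$. Its *size* is its supremum rejection probability over $\mu$ and orthogonal $\Gamma$. Its *guaranteed power* against a set of covariance matrices is its infimum rejection probability over $\mu$ and all $\Gamma$ with $\Gamma\Gamma'$ in that set. A sequence of tests has level $\alpha\in(0,1)$ if the upper limit of its sizes is at most $\alpha$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

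For a fixed nonzero $h\in(-1,\infty)^r$, let $\mathcal S(h)$ be the set of covariance matrices with eigenvalues $1+h_1,\dots,1+h_r,1,\dots,1$. Let $\chi$ be their condition number.

**Theorem 2.1.** *Let $F\in\mathcal F(\sigma,K)$ and $y>2+C_0\chi^2K^2/\sigma^4$. Put*
$$V(h)=\frac{(\sum_lh_l)^2}{(2+\Delta)y}-\frac12\sum_{l,l'}\left[\log\Big(1-\frac{h_lh_{l'}}y\Big)+\frac{h_lh_{l'}}y\right].$$
*For every level $\alpha$ sequence of tests, the guaranteed power against $\mathcal S(h)$ has upper limit at most $\Phi(\sqrt{V(h)}-z_\alpha)$. Linear spectral statistics of the sample covariance matrix attain this bound.*

For $\Delta=0$ this is the Gaussian envelope of Onatski, Moreira and Hallin (2014). Neither the skewness nor the Fisher information of $F$ appears.

Let $S_n=(n-1)^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$. In the version of Wang et al. (2013), the LW statistic is
$$W_n=\frac1p\operatorname{tr}(S_n-I_p)^2-\frac{(\operatorname{tr}S_n)^2}{p(n-1)}-\frac{(1+\Delta)(n-2)(n-1)-2}{n(n-1)^2}.$$
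The test rejects when $nW_n>2z_\alpha$.

**Theorem 2.2.** *Let $F\in\mathcal F(\sigma,K)$, $y>y_0$ and $\tau>0$. The guaranteed power of the LW test against $\{\|\Sigma_p-I_p\|_F\ge\tau\}$ converges to*
$$\Phi\Big(\frac{\tau^2}{2y}-z_\alpha\Big).$$
*No level $\alpha$ sequence of tests has a larger upper limit.*

The next theorem describes what the data retain about $F$ after an unknown rotation. Let $P_n^F$ be the law of the Gram matrix $\mathcal Y'\mathcal Y$.

**Theorem 2.3.** *Let $F,\tilde F\in\mathcal F(\sigma,K)$ and $y>y_0$.*

1. *If $F$ and $\tilde F$ have the same $(\kappa^2,\Delta)$, then $P_n^F$ and $P_n^{\tilde F}$ are mutually contiguous. Otherwise they are asymptotically singular.*
2. *If their first six moments agree, the total variation distance between $P_n^F$ and $P_n^{\tilde F}$ tends to zero.*

Thus a functional on $\mathcal F(\sigma,K)$ that can be estimated consistently, uniformly over orthogonal $\Gamma$, must be a function of $(\kappa^2,\Delta)$. If $\kappa=\Delta=0$, every property that holds with probability tending to one for a Wishart matrix also holds for $\mathcal Y'\mathcal Y$.

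**Theorem 2.4.** *Let $F\in\mathcal F(\sigma,K)$ have $\kappa=0$ and $\Delta\ge0$, and let $y>y_0$. If $\max_lh_l<\sqrt y$, every sequence of tests with size tending to zero has guaranteed power tending to zero against $\mathcal S(h)$. If $\max_lh_l>\sqrt y$, some sequence has size tending to zero and guaranteed power tending to one.*

Wang et al. (2013) take $\Gamma=\Sigma_p^{1/2}$. In that submodel, our proofs give Theorems 2.1, 2.2 and 2.4 for all tests invariant under rigid motions of the data. This class contains every test based on the eigenvalues of $S_n$ or on interpoint distances.

## 3 Examples

Every standardized finite mixture of nondegenerate normal laws lies in some $\mathcal F(\sigma,K)$. For centered scale mixtures, such as the contaminated normal, $\kappa=0$ and $\Delta\ge0$, so all four theorems apply when $y$ is large. Theorems 2.1–2.3 also cover the uniform and two-point laws simulated by Wang et al., after any fixed amount of Gaussian noise is added.

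Some smoothness is necessary. Suppose $Y_{11}=\pm1$ with equal probabilities. Under $H_0$ we have $|X_1-X_2|^2\in4\mathbb Z$. Now take $\Gamma'\Gamma=I_p+huu'$ with $|u|=1$ and $0<|h|\le1/2$. The squared distance changes by $h\xi^2$, where $\xi=u'(Y_1-Y_2)$. Since $P(\xi\ne0)\ge1/2$ and $E\xi^2=2$, it leaves $4\mathbb Z$ with probability at least $1/4$. Checking disjoint pairs gives a test with size zero and guaranteed power tending to one, for every $y$.

## 4 Conclusions

For Gaussian-divisible sub-Gaussian components and large $p/n$, no test improves on the worst-case power of the LW test. For spikes in the range of Theorem 2.1, the fourth moment correction accounts for the whole effect of non-Gaussianity on the power envelope.

We have not found the smallest admissible $y$, and our method does not reach $y<1$, where the corrected likelihood ratio test is defined. Smooth laws without a Gaussian part remain open. So does Theorem 2.4 when $\kappa\neq0$ or $\Delta<0$.

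## 5 Appendix

We write $\lhd$ for contiguity of laws. It is transitive and is preserved by a common Markov kernel. Put $s^2=1-\sigma^2$, $N=p-2n$ and $\Lambda=C_1K^2$, where $C_1$ is a large absolute constant. For $C_0$ large, $y>y_0$ implies that eventually
$$\sigma^4N\ge512\Lambda n.\tag{2}$$

### 5.1 Preliminary results in RMT

Let $S^0$ be the centered sample covariance matrix of $Y_1,\dots,Y_n$. Define polynomials $f_j$ by $f_j(1+y+\sqrt y(\zeta+\zeta^{-1}))=\zeta^j+\zeta^{-j}$. We use two known facts, both valid under a finite fourth moment.

**(A)** After deterministic centering, the statistics $\operatorname{tr}f_j(S^0)$, $j\ge1$, converge jointly to independent centered normals. Their variances are $v_1=2+\Delta$ and $v_j=2j$ for $j\ge2$. This is the CLT of Pan (2014) and Zheng, Bai and Yao (2015), written in the Chebyshev basis.

**(B)** For deterministic unit vectors $u,v$ and fixed $j$, $u'(S^0)^jv-u'v\int x^j\,dF^{MP}_y\to0$ in probability, where $F_y^{MP}$ is the Marchenko–Pastur law (Bai, Miao and Pan, 2007; Pan, 2014).

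Let $\Xi$ be an $n\times n$ matrix of independent standard complex Gaussians, and put
$$B=\frac{\Xi+\Xi'}{2\sigma^2\sqrt{2N}},$$
where the prime is the plain transpose. For an entire function $\Psi$, write $\|\Psi\|_q=(E|\Psi(B)|^q)^{1/q}$ and $\Psi_\rho(B)=\Psi(\rho B)$. Distinct monomials are orthogonal, and those of degree $d$ lie in the $d$-th Wiener chaos. Nelson's hypercontractive inequality (Janson, 1997, Chapter 5) therefore gives
$$\|\Psi\|_4\le\|\Psi_2\|_2.\tag{3}$$

We need two kinds of graph sums. For a connected multigraph $\mathsf H$ with $e$ edges and $v$ vertices, loops allowed, let
$$Z_{\mathsf H}=n^{(e-v)/2}\sum\ \prod_{\{i,i'\}\in\mathsf H}B_{ii'},$$
where the sum is over injective labelings of the vertices by $1,\dots,n$. Also let
$$Z_{n,1}=\frac{\sum_{l,i}(Y_{li}^2-1)}{\sqrt{(2+\Delta)np}},\qquad Z_{n,j}=\frac{\sum Y_{l_1i_1}Y_{l_2i_1}\cdots Y_{l_ji_j}Y_{l_1i_j}}{\sqrt{2j(np)^j}}\quad(j\ge2),$$
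with distinct rows and distinct columns in the second sum. For a finitely supported sequence $\pi$ of nonnegative integers, expand $\prod_jZ_{n,j}^{\pi_j}$. Let $Z_{n,\pi}$ consist of the terms whose factors share no row and no column.

**Lemma 5.1.** *For non-isomorphic graphs, the $Z_{\mathsf H}$ converge with all mixed moments to independent centered circular complex Gaussians. The $Z_{n,j}$ converge with all mixed moments to independent standard normals. Moreover $Z_{n,\pi}-\prod_jHe_{\pi_j}(Z_{n,j})\to0$ in $L^2$, where $He_k$ are the monic Hermite polynomials.*

*Proof.* Each sum over connected graphs has a normalization of order $n^{-1/2}$ per vertex. In a mixed moment, a term vanishes if some matrix entry is used by only one graph. Hence every vertex belongs to at least two graphs, and the limit comes from terms in which it belongs to exactly two. By connectedness, the graphs then coincide in pairs. This is Wick's formula. In the complex case each pair must consist of a monomial and its conjugate. In $Z_{n,\pi}$ internal pairings are excluded, which is the diagram formula for Hermite products. Expanding the squared difference gives the last claim. ∎

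For a positive semidefinite $n\times n$ matrix $\Omega$ and $m\ge n$, let $\mathcal W_m(\Omega)$ be the law of $(A+\sigma Z)'(A+\sigma Z)$. Here $A$ is $m\times n$ with $A'A=\Omega$, and $Z$ is standard Gaussian. For a measure $\nu$ on the positive semidefinite cone, put
$$\mathcal W_m(\nu)=\int\mathcal W_m(\Omega)\,d\nu(\Omega),\qquad\hat\nu(B)=\int e^{\operatorname{tr}B\Omega}\,d\nu(\Omega).$$
Transforms are taken only of compactly supported complex measures. Note that $P_n^F=\mathcal W_p(R)$, where $R$ is the law of the Gram matrix of the sub-Gaussian parts.

The next lemma bounds the effect of changing a few rows, whatever the other rows are.

**Lemma 5.2.** *Let $R$ be a probability measure on the cone. The map $\hat\nu\mapsto\mathcal W_p(\nu*R)$ extends to a linear map $\Psi\mapsto\mathcal W(\Psi;R)$ on the $L^2$ closure of the transforms. For every event $\mathcal A$,*
$$\|\mathcal W(\Psi;R)\|_{TV}\le\|\Psi\|_2,\qquad|\mathcal W(\Psi;R)(\mathcal A)|\le\|\Psi\|_2\,\mathcal W_p(R)(\mathcal A)^{1/2}.\tag{4}$$
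*If $\Psi$ is a polynomial and $\nu$ is a compactly supported probability measure, then $\mathcal W(\Psi\hat\nu;R)=\mathcal W(\Psi;\nu*R)$.*

*Proof.* Let $m=p-n$. Average the Gaussian likelihood ratio over rotations of $A$. This shows that the densities of $\mathcal W_m(\Omega)$ and $\mathcal W_m(\tilde\Omega)$ have the following inner product in $L^2(\mathcal W_m(0))$:
$$\int_{O(m)}e^{\operatorname{tr}A'O\tilde A/\sigma^2}dO=\sum_{d\ge0}\sum_{\lambda\vdash d}\frac{C_\lambda(\Omega\tilde\Omega/4\sigma^4)}{(m/2)_\lambda\,d!}.$$
The equality is James's formula (Muirhead, 1982, Theorem 7.4.1). The $C_\lambda$ are zonal polynomials, and $\lambda$ has at most $n$ parts.

Each $C_\lambda(\Omega\tilde\Omega)$ is a positive semidefinite kernel, and $\sum_{\lambda\vdash d}C_\lambda=(\operatorname{tr})^d$ (Faraut and Korányi, 1994, Chapter XI). Every factor of $(m/2)_\lambda$ is at least $(m-n+1)/2\ge N/2$. The squared $L^2$ norm of the density of $\mathcal W_m(\nu)$ is therefore at most
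$$\iint\exp\Big(\frac{\operatorname{tr}\Omega\tilde\Omega}{2\sigma^4N}\Big)d\nu(\Omega)\,d\bar\nu(\tilde\Omega)=\|\hat\nu\|_2^2.\tag{5}$$
Stacking matrices gives $\mathcal W_p(\nu*R)=\mathcal W_m(\nu)*\mathcal W_n(R)$. Now (4) follows by Cauchy–Schwarz.

Finally, $(e^{t\operatorname{tr}B\Omega}-1)/t\to\operatorname{tr}B\Omega$ in every $L^q$ as $t\downarrow0$, and the cone spans the symmetric matrices. So polynomials are $L^4$ limits of transforms. The last identity holds for transforms and passes to the limit. ∎

To evaluate (5), fix $k$. Let $a$ be a centered sub-Gaussian vector in $\mathbb R^k$, and let $w$ be a complex random weight with $Ew=1$ and $E[wa]=0$. An *array* consists of $n$ independent copies $(a_i,w_i)$ and an event $\mathcal T$. We require that $A=(a_1,\dots,a_n)$ be bounded on $\mathcal T$ and that $P(\mathcal T^c)=O(e^{-cn})$ for some $c>0$. Put
$$\mathsf C=E[waa'],\qquad\Psi(B)=E\Big[1_{\mathcal T}\,e^{\operatorname{tr}BA'A}\prod_iw_i\Big].$$
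Call a pair of independent arrays *tame* if $\|\mathsf C\|\|\tilde{\mathsf C}\|\le\Lambda$ and
$$E\big[1_{\mathcal T}1_{\tilde{\mathcal T}}e^{\operatorname{tr}A'M\tilde A}\big]\le e^{\Lambda n\|M\|_F^2/2}\quad\text{for all }M\in\mathbb R^{k\times k}.\tag{6}$$

Suppose $a,\tilde a$ are $K$-sub-Gaussian and the weights have $L^2$ norm at most 2. Then the pair is tame with $\mathcal T=\{\|A\|^2\le C_1Kn\}$. Indeed, a net of the unit sphere in $\mathbb R^k$ gives the bound on $P(\mathcal T^c)$, Hölder's inequality bounds $\mathsf C$, and integrating over $A$ first gives (6). The constant $C_1$ does not depend on $k$.

**Lemma 5.3.** *Consider a tame pair and assume (2). For each sufficiently small $\eta>0$ there are $\varepsilon,c'>0$ such that, uniformly over weights of $L^2$ norm at most $e^\varepsilon$ and over $1\le\rho\le8$,*
$$\langle\Psi_\rho,\tilde\Psi_\rho\rangle=E\big[1\{\|M\|_F\le\eta\}\,g(M)^n\big]+O(e^{-c'n}).$$
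*Here $M$ has independent $N(0,\rho^2/(\sigma^4N))$ entries, and*
$$g(M)=E\big[w\bar{\tilde w}e^{a'M\tilde a}\big]=1+\tfrac12\operatorname{tr}(\mathsf CM\bar{\tilde{\mathsf C}}M')+O(\|M\|_F^3).$$
*Also $|g(M)|\le e^{\Lambda\|M\|_F^2}$ for $\|M\|_F\le\eta$.*

*Proof.* Since $\operatorname{tr}(A'A\tilde A'\tilde A)=\|A\tilde A'\|_F^2$, the rescaled kernel in (5) equals $E_Me^{\operatorname{tr}A'M\tilde A}$. By (2), $Ee^{2\Lambda n\|M\|_F^2}\le2^{k^2/2}$.

By Cauchy–Schwarz and (6), the region $\|M\|_F>\eta$ contributes at most
$$e^{2\varepsilon n}E\big[1\{\|M\|_F>\eta\}e^{\Lambda n\|M\|_F^2}\big]=O(e^{2\varepsilon n-\Lambda\eta^2n}).$$
For $\|M\|_F\le\eta$, Hölder's inequality shows that removing the two indicators costs at most
$$e^{2\varepsilon n}\big(P(\mathcal T^c)+P(\tilde{\mathcal T}^c)\big)^{1/4}\big(Ee^{4a'M\tilde a}\big)^{n/4}=O(e^{2\varepsilon n-cn/4+C\eta^2n}).$$
Choose $\eta$ small and then $\varepsilon$ small. Without the indicators, the expectation factors over columns. Taylor's formula gives the claims about $g$. ∎

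Let $P[a,w]$ be the complex law of the Gram matrix obtained as follows. The first $k$ rows are $A+\sigma Z$, weighted by $\prod_iw_i$. The other $p-k$ rows are independent with entries of law $F$.

**Lemma 5.4.** *Assume (2). Let $a,\tilde a$ be $K$-sub-Gaussian, with weights sufficiently close to 1 in $L^2$. Then $\|P[a,w]\|_{TV}$ is bounded uniformly in $w$ and large $n$. If $\mathsf C$ and $\tilde{\mathsf C}$ are real and have the same eigenvalues, then $\|P[a,w]-P[\tilde a,\tilde w]\|_{TV}\to0$.*

*Proof.* Restricting to $\mathcal T$ costs $O(e^{\varepsilon n-cn/2})$ in total variation. The first claim then follows from (4) and Lemma 5.3. For the second, let $c_l$ be the common eigenvalues. By dominated convergence, $\|\Psi\|_2^2$, $\|\tilde\Psi\|_2^2$ and $\langle\Psi,\tilde\Psi\rangle$ all tend to
$$\prod_{l,l'}\Big(1-\frac{c_lc_{l'}}{\sigma^4(y-2)}\Big)^{-1/2}.$$
Hence $\|\Psi-\tilde\Psi\|_2\to0$, and (4) applies. ∎

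### 5.2 Proof of Theorem 2.1

For a symmetric matrix $H$, put $\theta_j(H)=\operatorname{tr}H^j/\sqrt{v_jy^j}$. Then $V(h)=\sum_j\theta_j(\operatorname{diag}h)^2$. The assumption on $y$ implies $\max_l|h_l|<\sqrt y$.

**Step 1: attainability.** Write $\Gamma'\Gamma=I_p+U\operatorname{diag}(h)U'$ with $U'U=I_r$. Then
$$\frac{\det(z-S_n)}{\det(z-S^0)}=\det\big(I_r-\operatorname{diag}(h)U'S^0(z-S^0)^{-1}U\big).$$
Put $z=1+y+\sqrt y(\zeta+\zeta^{-1})$ with $\zeta$ small. Then $\int x(z-x)^{-1}dF_y^{MP}=\zeta/\sqrt y$. By (B), the ratio converges, coefficientwise in $1/z$, to $\prod_l(1-h_l\zeta/\sqrt y)$. Taking the residue of $f_j$ against its logarithmic derivative gives
$$\operatorname{tr}f_j(S_n)-\operatorname{tr}f_j(S^0)\to\sum_l(h_l/\sqrt y)^j\quad\text{in probability}.\tag{7}$$
This holds along every sequence of $\Gamma$ with the given spectrum, and for every $h$.

Now use the statistic $\sum_{j\le J}\theta_jv_j^{-1/2}\operatorname{tr}f_j(S_n)$. By (A), its level $\alpha$ test has limiting guaranteed power $\Phi((\sum_{j\le J}\theta_j^2)^{1/2}-z_\alpha)$. Let $J\to\infty$ slowly.

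**Step 2: reduction to the Gram matrix.** Take $\Gamma=OT^{1/2}$, with $O$ Haar distributed and $\|T\|$ bounded, and take $\mu\sim N(0,nI_p)$. Up to $O(n^{-1/2})$ in total variation, $\bar X$ is then $N(0,nI_p)$ and independent of the centered data. Given their Gram matrix, the centered data are uniformly rotated.

So for any test there is a $[0,1]$-valued function $\psi_n$, independent of $T$, such that the average rejection probability is $E\psi_n(\mathcal Y'T\mathcal Y)+o(1)$. This function is unchanged when constants are added to the rows of the data. It suffices to bound the rejection probability at $T=\operatorname{diag}(1+h_1,\dots,1+h_r,1,\dots,1)$, given that $\limsup E\psi_n(\mathcal Y'\mathcal Y)\le\alpha$.

Pass to a subsequence realizing the upper limit. We may assume that $(\psi_n(\mathcal Y'\mathcal Y),Z_{n,1},Z_{n,2},\dots)$ converges in law to $(\psi,Z_1,Z_2,\dots)$. Then $E\psi\le\alpha$.

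Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of $T$. Below we apply Lemma 5.4 with $\sigma$ and $K$ replaced by $\sigma_0=\sigma\sqrt{\lambda_-/2}$ and $2K\lambda_+$. The assumption on $y$ gives (2) for these values.

**Step 3: tilting finitely many rows.** For a complex symmetric $k\times k$ matrix $H$, define
$$q_H(x)=\prod_{l\le k}\Big(1+H_{ll}\frac{x_l^2-1}{2+\Delta}\Big)+\sum_{l<l'\le k}H_{ll'}x_lx_{l'},$$
$$\beta_n(H)=E\Big[\psi_n(\mathcal Y'\mathcal Y)\prod_iq_H(Y_i)\Big].$$
The measure $q_H\,dF^{\otimes k}$ has mass one. Its mean is $m_l=\kappa H_{ll}/(2+\Delta)$, and its covariance is $I_k+H^\sharp$, where $H^\sharp=H-\operatorname{diag}(m_l^2)$.

We put this measure, recentered, in the form required by Lemma 5.4. Write $x=a^\circ+\sigma_0z$, where $a^\circ=a+\sigma_1z^\circ$, $\sigma_1^2=\sigma^2-\sigma_0^2$, and $z,z^\circ$ are independent standard Gaussian vectors. Against any function of $x$, Gaussian integration by parts replaces $He_j(z_l)$ by $(\sigma_0/\sigma_1)^jHe_j(z_l^\circ)$, and similarly removes $z$ from mixed polynomials. Thus $q_H$ can be replaced by a polynomial weight $w^\circ_H(a,z^\circ)$. For real $H$, translation by $-m$ turns this weight into
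$$w_H=w_H^\circ(a,z^\circ+m/\sigma_1)\exp\big(-m'z^\circ/\sigma_1-m'm/2\sigma_1^2\big).$$
This is an entire $L^2$-valued function of $H$ with $w_0=1$. It satisfies
$$Ew_H=1,\quad E[w_Ha^\circ]=0,\quad\mathsf C=(1-\sigma_0^2)I_k+H^\sharp,\quad\beta_n(H)=\int\psi_n\,dP[a^\circ,w_H].$$
The last identity uses translation invariance. All four hold for real $H$, and hence for complex $H$.

By Lemma 5.4, the $\beta_n$ are uniformly bounded near $H=0$, for each $k$. By Montel's theorem and a diagonal argument, we may assume that they converge there to an analytic function $\beta$. Since $H\mapsto H^\sharp$ is locally invertible, we can write $\beta(H)=\beta^*(H^\sharp)$.

By Lemma 5.4 again, $\beta^*$ depends only on the eigenvalues of a real argument. It is also unchanged by padding the argument with zeros. Symmetric polynomials are generated by power sums, so its Taylor series has the form
$$\beta^*(H)=\sum_\pi c_\pi\prod_j(\operatorname{tr}H^j)^{\pi_j},\tag{8}$$
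with $c_\pi$ independent of $k$.

**Step 4: the coefficients.** Fix $\pi$ and take $k=\sum_jj\pi_j$. Consider the monomial in $H$ whose graph consists of $\pi_j$ disjoint cycles of length $j$, for each $j$. A cycle of length one is a factor $H_{ll}$, and a cycle of length two is a factor $H_{ll'}^2$. This monomial is at most linear in each diagonal entry, so it has the same coefficient in $\beta$ and $\beta^*$. Only the term $\pi$ in (8) contains it, and the coefficient is
$$2^{-\pi_2}c_\pi\,\pi_1!\prod_{j\ge2}\pi_j!\,(2j)^{\pi_j}.$$

We compute the same coefficient in $\beta_n$. It is obtained by assigning the edges to columns, with a factor $1/2$ for each double edge. The columns are distinct, except that loops may share a column.

The Gram matrix is invariant under row permutations. We may therefore average over all placements of the $k$ rows among the $p$ rows. After this averaging, the terms with a shared column have $L^2$ norm $O(n^{-1/2})$, by orthogonality. The remaining terms form a multiple of $Z_{n,\pi}$. By Lemma 5.1, the coefficient converges to
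$$2^{-\pi_2}\big((2+\Delta)y\big)^{-\pi_1/2}\prod_{j\ge2}(2j/y^j)^{\pi_j/2}\;E\Big[\psi\prod_jHe_{\pi_j}(Z_j)\Big].$$
Compare the two expressions and sum the Hermite generating series. For small $H$ this gives
$$\beta^*(H)=E\Big[\psi\exp\sum_j\big(\theta_j(H)Z_j-\tfrac12\theta_j(H)^2\big)\Big].\tag{9}$$

**Step 5: continuation to the spikes.** For $0\le t\le1$, let $\gamma_n(t)$ be the expectation of $\psi_n$ when row $l$ is multiplied by $\sqrt{1+th_l}$, $l\le r$. For small $t$, Lemma 5.4 gives $\gamma_n(t)\to\beta^*(t\operatorname{diag}h)$.

Remove the part $\sigma_0z$ from an entry of row $l$. Given $a$, the remainder is normal with mean $\sqrt{1+th_l}\,a$ and variance $(1+th_l)\sigma^2-\sigma_0^2>0$. Fix $t_0\in[0,1]$, and take as weight the ratio of these conditional densities at $t$ and at $t_0$, multiplied over $l\le r$. Since $a$ is sub-Gaussian, this weight is analytic in $L^2$ for complex $t$ near $t_0$. Its mass and mean conditions follow by continuation from real $t$.

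By Lemma 5.4, the $\gamma_n$ therefore extend to uniformly bounded analytic functions on a fixed neighborhood of $[0,1]$. The right side of (9) at $H=t\operatorname{diag}h$ is analytic for $|t|\max_l|h_l|<\sqrt y$. By Vitali's theorem, $\gamma_n(1)$ converges to its value at $t=1$. Since $E\psi\le\alpha$, the Neyman–Pearson lemma bounds that value by $\Phi(\sqrt{V(h)}-z_\alpha)$. ∎

### 5.3 Proof of Theorem 2.2

Take $r$ even, with half of the spikes equal to $\tau/\sqrt r$ and half equal to $-\tau/\sqrt r$. As $r\to\infty$, we have $\chi\to1$ and $V(h)\to\tau^4/(4y^2)$. Theorem 2.1 gives the upper bound for all tests.

For the LW test, put $H=\Gamma'\Gamma-I_p$, so that $\|H\|_F=\|\Sigma_p-I_p\|_F$. Up to a constant, $pW_n$ equals
$$L(H)=\operatorname{tr}\big(S^0(I+H)-I\big)^2-\frac{(\operatorname{tr}S^0(I+H))^2}{n-1}.$$
Since $S^0$ has rank at most $n-1$, Cauchy–Schwarz shows that the quadratic part of $L$ is nonnegative. Thus $L$ is convex. Direct calculation gives
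$$EL(H)=\|H\|_F^2+\frac{n-3}{(n-1)^2}\operatorname{tr}(I+H)^2+\frac{\Delta(n-2)}{n(n-1)}\sum_l(1+H_{ll})^2.$$

Suppose first that $\|H\|_F=\tau$. Then $|\operatorname{tr}H|\le\tau\sqrt p$, so $E[L(H)-L(0)]=\tau^2+O(n^{-1/2})$. The gradient of $L(H)-L(0)$ in $\mathcal Y$ has Frobenius norm at most $Cn^{-1/2}(1+\|\mathcal Y\|/\sqrt n)^3$, and $\|\mathcal Y\|/\sqrt n$ has bounded moments.

By equivalence of norms, $\operatorname{Var}g(Y_{11})\le C\,Eg'(Y_{11})^2$ for polynomials $g$ of degree at most four. The Efron–Stein inequality then gives $\operatorname{Var}(L(H)-L(0))=O(1/n)$. Hence $L(H)-L(0)\to\tau^2$ in probability, uniformly in $H$.

For $\|H\|_F\ge\tau$, apply this to $\tau H/\|H\|_F$ and use convexity. We obtain $L(H)\ge L(0)+\tau^2-o_P(1)$ uniformly. Under $H_0$, $pW_n$ converges to $N(0,4y^2)$ by Theorem 2.2 of Wang et al. (2013). This gives both the level and the claimed power. ∎

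### 5.4 Proof of Theorem 2.3

We prove a version for mixtures, which is needed for Theorem 2.4. Let $F_1,\dots,F_L$ be centered sub-Gaussian laws of variance $s^2$. Assume that every pair of the corresponding $1\times n$ arrays, with weight one, is tame.

Given a probability vector $\omega$, generate $p$ independent rows as follows. For each row, draw an index $l$ from $\omega$, draw its entries independently from $F_l$, and add $N(0,\sigma^2)$ noise. Let $P_\omega$ be the law of the Gram matrix.

**Proposition 5.5.** *Assume (2). If $\omega$ and $\tilde\omega$ give the same average squared third cumulant and the same average fourth cumulant, then $P_\omega\lhd P_{\tilde\omega}$.*

*Proof.* Condition each row on its event $\mathcal T$, at a total cost $O(pe^{-cn})$. Let $\varphi$ and $\tilde\varphi$ be the transforms of the law of $aa'$ for one row, and put $\delta_l=\omega_l-\tilde\omega_l$.

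**Step 1: one replacement costs $O(1/n)$.** Let $m_{j,l}$ be the $j$-th moment of $F_l$, and let $g_{ll'}$ be the function in Lemma 5.3 for the pair $(F_l,F_{l'})$. For $|x|\le\eta\sqrt n$, Taylor expansion gives
$$g_{ll'}(x/\sqrt n)^n=e^{s^4x^2/2}\Big(1+\sum_{j=1}^3n^{-j/2}p_j(x)\Big)+O(n^{-2}e^{\Lambda x^2}).$$
Here $p_1$ and $p_3$ are odd polynomials, and
$$p_2(x)=\frac{m_{4,l}m_{4,l'}-3s^8}{24}x^4+\frac{m_{3,l}^2m_{3,l'}^2}{72}x^6.$$
The odd terms integrate to zero. The other explicit terms vanish when summed against $\delta_l\delta_{l'}$. Hence
$$\|\tilde\varphi_8\|_2=O(1),\qquad\|(\varphi-\tilde\varphi)_8\|_2=O(1/n).\tag{10}$$
These errors add up to order one over $p$ rows, so we must identify their leading part.

**Step 2: the leading part.** For a row with entries of law $F_l$, consider the formal cumulant series of $\log Ee^{a'Ba}$. A monomial occurs only if its multigraph is connected and has all degrees at least two. Group the terms by the excess $e-v$:
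$$\log Ee^{a'Ba}=L_0+n^{-1/2}L_1^l+n^{-1}L_2^l+\cdots.$$
Each homogeneous part of each term is a fixed linear combination of the $Z_{\mathsf H}$.

The series $L_0$ involves only cycles, so it depends only on $s^2$. A graph of excess one has either one vertex of degree four or two of degree three, and all other degrees equal two. Thus $L_1^l$ is affine in the fourth cumulant and the squared third cumulant, and $\sum_l\delta_lL_1^l=0$.

A graph of excess one or two is a subdivision of a graph with at most six edges. There are therefore $O(d^6)$ types with $d$ edges. Their joint cumulants are bounded uniformly in $d$, because each vertex of degree two contributes $s^2\le1$. Symmetry of $B$ contributes at most $2^d$ to each coefficient. By orthogonality, the degree $d$ parts of $L_1^l(4B)$ and $L_2^l(4B)$ have squared norm at most $Cd^6(32n/(\sigma^4N))^d$. This is summable by (2).

Truncate $L_1^l$ and $L_2^l$ at degree $J$, and define the polynomial
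$$Q=\sum_l\delta_l\Big(L_{2,\le J}^l+\tfrac12(L_{1,\le J}^l)^2\Big).$$
By Lemma 5.1, the truncated series converge with all moments to Gaussians, whose variances are bounded in $J$. So there is a constant $C_*$, independent of $J$, with
$$\limsup_n\|Q_\rho\|_q\le C_*q\qquad(q\ge2,\ \rho\in\{1,4\}).\tag{11}$$

Put $D=n(\varphi-\tilde\varphi)-Q\tilde\varphi$. Exponentiating the cumulant series shows that each homogeneous part of $D$ of degree at most $J$ tends to zero in $L^2$. The conditioning changes these parts only by exponentially small amounts. By (3), (10) and (11), $\limsup_n\|D_4\|_2$ is bounded in $J$. Therefore
$$\limsup_n\|D\|_4\le\limsup_n\|D_2\|_2\le C2^{-J}.\tag{12}$$

**Step 3: replacing a batch of rows.** Let $c_*=1/(8eC_*)$ and $E^{t}=\sum_{j\le J}(tQ)^j/j!$. By (11), uniformly over $0\le t\le c_*$,
$$\limsup_n\|E^t\|_4\le2,\qquad\limsup_n\|t^JQ^{J+1}/J!\|_4\le CJ2^{-J}.$$
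In $L^2$ we have
$$n\big(E^t\varphi-E^{t+1/n}\tilde\varphi\big)=E^tD+\frac{t^JQ^{J+1}}{J!}\tilde\varphi+O_J(1/n).\tag{13}$$
By (12), the norm of (13) is at most $CJ2^{-J}+o(1)$.

Replace $\ell\le c_*n$ rows one at a time. Let $R_i$ be the law of the noncentrality matrix after $i$ replacements. By Lemma 5.2,
$$\mathcal W(E^{i/n};R_i)-\mathcal W(E^{(i+1)/n};R_{i+1})=\mathcal W\big(E^{i/n}\varphi-E^{(i+1)/n}\tilde\varphi;\,R\big),$$
where $R$ comes from the other $p-1$ rows. Sum over $i$ and apply both parts of (4). For any events $\mathcal A_n$,
$$\mathcal W_p(R_0)(\mathcal A_n)\le2\,\mathcal W_p(R_\ell)(\mathcal A_n)^{1/2}+CJ2^{-J}+o(1).$$
Letting $n\to\infty$ and then $J\to\infty$ proves contiguity for this batch. A bounded number of batches replaces all $p$ rows. ∎

Apply the proposition to the sub-Gaussian parts of $F$ and $\tilde F$, in both directions. This gives mutual contiguity.

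For the converse, write $G=\mathcal Y'\mathcal Y$. Then
$$\frac1{np}\sum_i(G_{ii}-p)^2\to2+\Delta,\qquad\frac1{pn(n-1)}\sum_{i\ne i'}G_{ii'}^3\to\kappa^2$$
in probability. The first statistic is an average of independent terms with bounded variance. The second is a U-statistic whose kernel has second moment $O(p)$ and whose first projection has variance $O(1/p)$. So different values of $(\kappa^2,\Delta)$ give asymptotic singularity.

If six moments agree, the functions $g_{ll'}(t)$ differ by $O(|t|^7)$. Lemma 5.3 gives $\|\varphi-\tilde\varphi\|_2^2=O(n^{-5/2})$. By (4), replacing all $p$ rows costs $O(n^{-1/4})$ in total variation. ∎

### 5.5 Proof of Theorem 2.4

If some $h_l>\sqrt y$, the shift in (7), divided by $\sqrt{2j}$, tends to infinity along even $j$. By (A), a slowly increasing even degree gives a consistent test.

Now suppose $\max_lh_l<\sqrt y$. Choose $\delta>0$ with $y'=(1-2\delta)y>\max(1,h_1^2,\dots,h_r^2)$. Let $k$ be a large fixed power of two. Let $u_1,\dots,u_r$ be the normalized indicator vectors of disjoint blocks of $k$ rows, and put
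$$T=I_p+\sum_lh_lu_lu_l',\qquad\xi_l=\mathcal Y'u_l.$$
By Step 2 of Section 5.2, it suffices to prove $\mathcal Y'T\mathcal Y\lhd\mathcal Y'\mathcal Y$.

Write $G_m$ for the Gram matrix of $m$ rows with entries of law $F$, and $\mathsf W_m$ for that of $m$ standard Gaussian rows. The summands in (14) and (15) below are independent.

**Step 1: separating the spikes.** Within each block, repeatedly replace two rows $x_1,x_2$ of the same level by $x=(x_1+x_2)/\sqrt2$ and $d=(x_1-x_2)/\sqrt2$, continuing with the sums. The block then contributes $(1+h_l)\xi_l\xi_l'$ and $k-1$ terms $dd'$. At each step the two rows are independent, with i.i.d. entries of a common law in $\mathcal F(\sigma,K)$.

Write $d=b+\sigma z$, where $z$ is independent of $(x,b)$. Given $x$ and the $|b_i|$, the signs of the $b_i$ are independent and uniform. By (5), the transform of the conditional law of $bb'$ has squared norm
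$$E_\epsilon\exp\frac{(\sum_i\epsilon_ib_i^2)^2}{2\sigma^4N}\le\Big(1-\frac{\sum_ib_i^4}{\sigma^4N}\Big)^{-1/2},$$
where the $\epsilon_i$ are independent signs. By (2) and the law of large numbers, this is at most 2 with probability tending to one.

Apply (4) conditionally, with $p$ replaced by $p-rk+1$. It gives
$$(G_{p-rk}+dd',\,x)\lhd(G_{p-rk}+\sigma^2zz',\,x).$$
All later rows are functions of $x$ and of independent variables. Working upward through the blocks, we obtain
$$\mathcal Y'T\mathcal Y\lhd G_{p-rk}+\sigma^2\mathsf W_{r(k-1)}+\sum_l(1+h_l)\xi_l\xi_l'.\tag{14}$$

**Step 2: moving the kurtosis into a few rows.** Let $\epsilon$ be symmetric on $\{0,\pm1\}$ with $P(\epsilon\ne0)=\vartheta$. Let $F_*$ be the law of $s_*z+b_*\epsilon$, where
$$b_*^4(\vartheta-3\vartheta^2)=\Delta/\delta,\qquad s_*^2=s^2-\vartheta b_*^2.$$
For small $\vartheta$ this is well defined. It has variance $s^2$, third cumulant zero and fourth cumulant $\Delta/\delta$.

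We check tameness with $\Lambda$ independent of $\delta$. Use the event
$$\mathcal T=\{|z|^2\le2n,\ \#\{i:\epsilon_i\ne0\}\le2\vartheta n\}.$$
On it the row has squared length at most $8n$. This gives (6) against any $K$-sub-Gaussian row.

For two rows of law $F_*$, note that $\log Ee^{t\epsilon}\le\min(|t|,\vartheta(\cosh t-1))$. So $\epsilon$ is $K_\vartheta$-sub-Gaussian, with $K_\vartheta\to0$ as $\vartheta\to0$. Choose $\vartheta$ so that $\vartheta b_*^4K_\vartheta\le1$. The inner product of the two rows has four terms. For each term $U$, integrating over one row first gives $E[1_{\mathcal T}1_{\tilde{\mathcal T}}e^{4tU}]\le e^{16nt^2}$. Hölder's inequality now gives (6).

Let $G_m^*$ be the Gram matrix of $m$ independent rows of the following kind. Each row is standard Gaussian with probability $1-\delta$, and otherwise has entries of law $F_**N(0,\sigma^2)$. By Proposition 5.5, $G_m$ and $G_m^*$ are mutually contiguous for $m=p-O(1)$. With probability tending to one, $G_m^*$ contains at least $(1-2\delta)p$ Gaussian rows.

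**Step 3: absorbing a spike.** Let $\lambda=1+h>0$ with $h^2<y'$, and let $m/n\to y'$. Let $\xi$ have i.i.d. entries, each a normalized sum of $k$ variables of law $F$. We claim that, for $k$ large,
$$\mathsf W_m+\lambda\xi\xi'\lhd\mathsf W_{m+1}.\tag{15}$$
The proof also covers standard Gaussian $\xi$.

Let $\ell$ and $\ell_0$ be the densities of $\sqrt\lambda\,\xi$ and of $N(0,\lambda I_n)$ relative to $N(0,I_n)$. Put
$$\mathcal E=\{v:\ \big||v|^2/n-\lambda\big|\le\varepsilon,\ \ell(v)\le e^{\varepsilon n}\ell_0(v)\}.$$
By convexity, the relative entropy of one entry of $\xi$ from $N(0,1)$ is at most $(2\sigma^2)^{-1}$ times the squared quadratic Wasserstein distance between its sub-Gaussian part and $N(0,s^2)$. This tends to zero as $k\to\infty$. So for fixed $\varepsilon$ and large $k$, we have $P(\sqrt\lambda\,\xi\in\mathcal E)\to1$.

Rotate the $(m+1)\times n$ data matrix $\mathsf X$ uniformly. Its truncated likelihood ratio is $E_u(\ell1_{\mathcal E})(\mathsf X'u)$, with $u$ uniform on the sphere. It suffices to bound the second moment of this ratio, which is at most
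$$C\sqrt m\int_{-1}^1(1-x^2)^{(m-2)/2}\,E\big[(\ell1_{\mathcal E})(v)\,(\ell1_{\mathcal E})(\tilde v)\big]dx.\tag{16}$$
Here $v,\tilde v$ are standard Gaussian vectors with correlation $x$.

For $|x|\le\eta$, drop the indicators. By Mehler's formula the expectation is $(1+h^2x^2/2+O(|x|^3))^n$. The remainder is uniform in $k$, since the entries are uniformly sub-Gaussian. As $h^2<y'$, this part of (16) is bounded for some $\eta>0$ independent of $k$.

For $|x|>\eta$, use $\ell\le\exp\{n(h-\log\lambda)/2+C\varepsilon n\}$ on $\mathcal E$, together with a Chernoff bound for $|v|^2+|\tilde v|^2$. The expectation is at most $e^{n(I(x)+C\varepsilon)}$, where
$$I(x)=h-\log\lambda+\min_{t<1/(1+|x|)}\big(-t\lambda-\tfrac12\log\mathsf D\big),\qquad\mathsf D=(1-t)^2-t^2x^2.$$
The minimizer lies in $[-1/\lambda,1]$, so $C$ is uniform in $x$.

Put $\bar x=1-x^2$. At the minimizer, $\lambda=(1-t\bar x)/\mathsf D$, and hence $h=t(2-\bar x-t\bar x)/\mathsf D$. Also
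$$\bar x\mathsf D=(1-t\bar x)^2-x^2\le(2-\bar x-t\bar x)^2.$$
It follows that $dI/d(x^2)=t^2/(2\mathsf D)\le h^2/(2\bar x)$. Since $I(0)=0$, we get $I(x)\le-\tfrac12h^2\log(1-x^2)$. This part of (16) is therefore at most
$$C\sqrt m\,e^{C\varepsilon n}(1-\eta^2)^{(m-2-nh^2)/2},$$
which tends to zero for small $\varepsilon$. This proves (15).

**Step 4: conclusion.** In (14), replace $G_{p-rk}$ by $G^*_{p-rk}$. Using its Gaussian rows, apply (15) to each spike and to each of the $r(k-1)$ rows of variance $\sigma^2$. This gives
$$\mathcal Y'T\mathcal Y\lhd G^*_{p-rk}+\mathsf W_{rk}.$$
The right side differs from $G_p^*$ only in the law of the number of non-Gaussian rows, which is $\mathrm{Bin}(p-rk,\delta)$ instead of $\mathrm{Bin}(p,\delta)$. The total variation distance between these laws tends to zero. Finally $G_p^*\lhd G_p$ by Step 2. ∎

## References

Bai, Z. D., Jiang, D., Yao, J.-F. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.* 37, 3822–3840.

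Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* 35, 1532–1572.

Bai, Z. D. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Banerjee, D. and Ma, Z. (2022). Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. *Ann. Statist.* 50.

Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2025). Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Phys. Rev. X* 15.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*, 588–606.

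Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* 105, 810–819.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johansson, K. (2001). Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. *Comm. Math. Phys.* 215, 683–705.

Jung, J. H., Chung, H. W. and Lee, J. O. (2021). Detection of signal in the spiked rectangular models. arXiv:2104.13517.

Jung, J. H., Chung, H. W. and Lee, J. O. (2023). Detection problems in the spiked matrix models. arXiv:2301.05331.

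Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* 30, 1081–1102.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42, 225–254.

Pan, G. M. (2014). Comparison between two types of large sample covariance matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 655–677.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Tao, T. and Vu, V. (2011). Random matrices: universality of local eigenvalue statistics. *Acta Math.* 206, 127–204.

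Wang, C., Yang, J., Miao, B. and Cao, L. (2013). Identity tests for high dimensional data using RMT. *J. Multivariate Anal.* 118, 128–137. arXiv:1203.3278.

Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. *Ann. Statist.* 43, 546–591.
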